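\documentclass[reqno,11pt,a4paper]{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\sign}{sign}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Moderate deviations from the central limit theorem]
{Moderate deviations from the central limit theorem. Nonexpanding Markov chains with a doubling invariant measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the sums
$$
S_n=\sum_{i=1}^n\big(H(X_{i-1})-\mu(H)\big)
$$
along a Markov chain on a compact metric space. The invariant measure $\mu$ is doubling, and two trajectories can be coupled so that their distance grows by at most a bounded factor. No contraction, irreducibility or spectral gap is assumed. If the bound on the distance holds almost surely, then the stationary central limit theorem (CLT) for all Lipschitz $H$ implies the moderate deviation principle (MDP) for all of them, at every scale between $\sqrt n$ and $n$ and from every initial point. If the bound holds only in the mean, as under nonnegative Ollivier curvature, then the CLT for all H\"older functions is equivalent to the MDP for all H\"older functions; for reversible chains the same is true of Lipschitz functions. Neither the doubling nor the coupling assumption can be dropped. For random walks on tori we obtain a necessary and sufficient Diophantine condition. Finally, we consider the discontinuous ``exotic'' chain of Delyon, Juditsky and Liptser, with a symmetric two-point noise given by a quadratic irrational. Outside a countable set of initial points, its sample mean obeys both limit theorems with logarithmic corrections, but the variance governing the scale $n^\alpha$ is $2(1-\alpha)$ times the variance in the CLT.
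\end{abstract}
\maketitle

\section{Introduction and discussion}

Consider a homogeneous Markov chain $(X_n)_{n\ge0}$ on a compact metric space $(E,\rho)$, with transition kernel $P$ and an invariant probability measure $\mu$. For a bounded measurable $H:E\to\R^p$ put
$$
S_n=S_n(H)=\sum_{i=1}^n\big(H(X_{i-1})-\mu(H)\big).
$$
We say that $H$ obeys the CLT with covariance $B$ if $S_n/\sqrt n$ converges in law to $N(0,B)$; the matrix $B$ may be singular. We say that $H$ obeys the MDP with covariance $B$ if, for \emph{every} sequence $b_n$ with $b_n/\sqrt n\to\infty$ and $b_n/n\to0$, the family $S_n/b_n$ satisfies the large deviation principle with speed $b_n^2/n$ and rate function
\begin{equation}\label{rate}
I(y)=\begin{cases}\frac12\langle y,B^\oplus y\rangle,& y\in B\R^p,\\ \infty,&\text{otherwise}.\end{cases}
\end{equation}
Here $B^\oplus$ is the Moore--Penrose pseudoinverse. The scales $b_n=n^\alpha$, $\frac12<\alpha<1$, are included.

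Delyon, Juditsky and Liptser \cite{DJL} put forward the thesis ``MDP instead of CLT'' for chains without an eigenvalue gap on bounded functions. They proved the MDP at the scales $n^\alpha$ for Lipschitz $H$ and
\begin{equation}\label{rec}
X_n=f(X_{n-1},\xi_n),
\end{equation}
where the $\xi_n$ are i.i.d.\ with an exponential moment and the maps $f(\cdot,v)$ are uniform strict contractions of $\R^d$.

Other known criteria also start from a quantitative hypothesis on the dependence. Wu \cite{Wu} uses a spectral gap. Joulin and Ollivier \cite{JO} derive concentration from positive curvature. Dedecker, Merlev\`ede, Peligrad and Utev \cite{DMPU} prove the MDP for bounded real summands provided that
\begin{equation}\label{dmpu}
\sum_{n\ge1}n^{-3/2}\big\|\EE_xS_n\big\|_{L^\infty(\mu)}<\infty,\qquad
\big\|n^{-1}\EE_xS_n^2-\sigma^2\big\|_{L^\infty(\mu)}\to0 .
\end{equation}
For refinements of Cram\'er type see Fan \cite{Fan} and Jirak \cite{Jir}. Such hypotheses serve to exclude traps of small stationary probability, which the CLT does not see and which destroy the MDP.

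In this paper we take the thesis literally and ask whether the MDP can be \emph{deduced from} the CLT. The answer is positive at the boundary of the setting of \cite{DJL}, where the maps in \eqref{rec} are only required to be $1$-Lipschitz:
\begin{quote}
\emph{if such a chain on a compact space has a doubling invariant measure, and all Lipschitz functions obey the stationary CLT, then all of them obey the MDP, with the same covariance and from any initial point.}
\end{quote}
No rate in the CLT and no moment bound on $S_n/\sqrt n$ is assumed. There are versions for chains that are nonexpanding only in the mean. A doubling probability measure has bounded support, so these results complement the theorems of \cite{DJL} on unbounded noise and do not contain them.

A model case is the walk $X_n=X_{n-1}\pm\gamma$ on $\R/\Z$. It neither contracts nor has a spectral gap, and its CLT depends on the arithmetic of $\gamma$ (see Berkes and Borda \cite{BB}, Czudek \cite{Cz}, Czudek and Dolgopyat \cite{CD}). In \cite{DMPU} the MDP is obtained under a Diophantine condition on $\gamma$ when $\widehat H(k)=O(|k|^{-1-\eps})$. We show that all Lipschitz functions obey the MDP if and only if $\gamma$ is badly approximable, and we give the corresponding criterion for an arbitrary step distribution on $\T^d$. Condition \eqref{dmpu} can fail here even for the golden mean and $H\in C^1$ (Remark \ref{rem-gold}).

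We also return to the exotic example of \cite{DJL}, which was treated there only for $H=\sign$. This chain is discontinuous, so our assumptions fail. For suitable two-point noise, Section \ref{sec-exotic} finds the exact speed and rate function for $H(x)=x$ and other Lipschitz summands. They differ from what the CLT predicts.

Our main tool is a weak Harnack inequality (Lemma \ref{growth}). It says, roughly, that a set in which the chain can linger for $m$ steps has a $Cm^{-1/2}$-neighbourhood of measure at least $1/8$. This rules out traps, and it leads to a second Harnack inequality, for the Laplace transform of $S_n$ as a function of the initial point (Lemma \ref{harnack}). The iteration over level sets is modelled on the method of De Giorgi and Moser (see \cite{Mo}). We also use Banach's uniform boundedness principle and the John--Nirenberg argument \cite{JN}. The idea that, under nonnegative curvature, weak concentration of all Lipschitz functions improves itself to exponential concentration comes from the work of E.~Milman \cite{Mi} on log-concave measures and manifolds.

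\section{Formulation of main results}

We write $\Lip(H)$ for the Lipschitz constant, $\|\cdot\|$ for the supremum norm, $\|\cdot\|_1$ for the norm in $L^1(\mu)$, and $B(x,r)$ for an open ball. Set
$$
A_n=\frac1n\sum_{k=0}^{n-1}P^k,\qquad S_n^*=\max_{k\le n}|S_k|.
$$

\begin{assumption}\label{a-doub}
There is $D$ such that $\mu(B(x,2r))\le D\mu(B(x,r))$ for all $x\in E$ and $r>0$.
\end{assumption}

\begin{assumption}\label{a-mean}
There is $K\ge1$ such that, for all $x,y\in E$, the trajectories $X^x$ and $X^y$ started at $x$ and $y$ can be defined on one probability space with
$$
\EE\rho(X_n^x,X_n^y)\le K\rho(x,y),\qquad n\ge0 .
$$
\end{assumption}

One theorem uses the following stronger form.

\begin{assumption}\label{a-path}
The coupling in Assumption \ref{a-mean} can be chosen so that $\rho(X_n^x,X_n^y)\le K\rho(x,y)$ almost surely for all $n$.
\end{assumption}

For a class $\mathcal H$ of real functions on $E$, consider three properties of the stationary chain:
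\begin{itemize}
\item[(T)] $S_n(H)/\sqrt n$ is tight for every $H\in\mathcal H$;
\item[(CLT)] every $H\in\mathcal H$ obeys the CLT;
\item[(MDP)] every $H\in\mathcal H$ obeys the MDP.
\end{itemize}
Each of the last two implies the first (Section \ref{sec-unif}).

\begin{theorem}\label{th-sub}
Let Assumptions \ref{a-doub} and \ref{a-mean} hold, and let {\rm(T)} hold for the class of Lipschitz functions. Then there is $C$ such that, for all real $H$ with $\Lip(H)\le1$ and all $n\ge1$, $x\in E$, $\lambda\ge0$,
\begin{gather}
|A_nH(x)-\mu(H)|\le Cn^{-1/2},\label{wass}\\
\EE_x\exp(\lambda S_n^*)\le C\exp(C\lambda^2n).\label{subg}
\end{gather}
\end{theorem}

\begin{theorem}\label{th-main}
Let Assumptions \ref{a-doub} and \ref{a-path} hold, and let {\rm(CLT)} hold for the class of Lipschitz functions. Then every Lipschitz $H:E\to\R^p$ obeys the MDP, with the covariance $B=\lim_n n^{-1}\EE_\mu S_nS_n^{\top}$ of its CLT. The initial distribution is arbitrary and may depend on $n$.
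\end{theorem}

\begin{theorem}\label{th-equiv}
Let Assumptions \ref{a-doub} and \ref{a-mean} hold. Suppose that either
\begin{itemize}
\item[(a)] $\mathcal H$ is the class of all H\"older functions, of all exponents in $(0,1]$, or
\item[(b)] $\mathcal H$ is the class of Lipschitz functions and the chain is reversible with respect to $\mu$.
\end{itemize}
Then {\rm(T)}, {\rm(CLT)} and {\rm(MDP)} are equivalent. When they hold, every vector function with entries in $\mathcal H$ obeys the CLT and the MDP with one and the same covariance, for arbitrary initial distributions, which may depend on $n$.
\end{theorem}

\begin{remark}
Assumption \ref{a-mean} holds with $K=1$ if the chain has nonnegative curvature in the sense of Ollivier \cite{Ol}, that is, $W_1(P(x,\cdot),P(y,\cdot))\le\rho(x,y)$: use an optimal coupling at each step. Assumption \ref{a-path} holds for \eqref{rec} with $1$-Lipschitz maps $f(\cdot,v)$. All three assumptions hold for:
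\begin{itemize}
\item[--] any random walk on a compact Lie group or on one of its homogeneous spaces, with the uniform measure;
\item[--] the extension $U_n=(U_{n-1}+\xi_n)/2$, $G_n=g(U_n)G_{n-1}$, with the uniform measure, where the $\xi_n$ are fair bits and $g$ is a Lipschitz map from $[0,1]$ to a compact Lie group;
\item[--] the reflected walk $X_n=|X_{n-1}-\xi_n|$ on $[0,\max\xi_1]$, where $\xi_1$ takes finitely many positive values, with the invariant density $\PP(\xi_1>x)/\EE\xi_1$.
\end{itemize}
Section \ref{sec-counter} shows that neither doubling nor nonexpansion can be dropped.
\end{remark}

On a torus the CLT hypothesis can be decided explicitly. Let $X_n=X_{n-1}+\xi_n$ on $\T^d=\R^d/\Z^d$, with arbitrary i.i.d.\ steps. Let $\mu$ be the Lebesgue measure and $\varphi(k)=\EE e^{2\pi i\langle k,\xi_1\rangle}$.

\begin{theorem}\label{th-torus}
For this walk and the class of Lipschitz functions, each of {\rm(T)}, {\rm(CLT)} and {\rm(MDP)} is equivalent to
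\begin{equation}\label{dioph}
\inf_{k\in\Z^d\setminus\{0\}}|k|^2\,|1-\varphi(k)|>0 .
\end{equation}
Under \eqref{dioph} the MDP holds from every initial point, and the variance of a real $H$ is
\begin{equation}\label{sigma}
\sigma^2=\sum_{k\ne0}|\widehat H(k)|^2\,\frac{1-|\varphi(k)|^2}{|1-\varphi(k)|^2}.
\end{equation}
If $\xi_1$ is symmetric and \eqref{dioph} fails, then for each $\alpha\in(\frac12,1)$ there is a Lipschitz $H$ with
\begin{equation}\label{fail}
\limsup_{n\to\infty}n^{1-2\alpha}\log\PP_\mu(|S_n|>n^\alpha)=0 .
\end{equation}
\end{theorem}

Let $|t|_\T$ be the distance from $t$ to $\Z$. For $d=1$ and $\xi_1=\pm\gamma$ with equal probabilities, \eqref{dioph} reads $\inf_{k\ge1}k|k\gamma|_\T>0$, that is, $\gamma$ is badly approximable.

\section{Preliminaries}

In Sections 3--6, unnamed constants depend only on the chain and on the parameters shown as subscripts. The time shift by $k$ steps is denoted by $\vartheta_k$.

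\subsection{Neighbourhoods}
For a nonempty $F\subset E$ let $F^r=\{y:\rho(y,F)<r\}$ and $\chi_{F,r}=\min\{1,(2-\rho(\cdot,F)/r)_+\}$. Thus
\begin{equation}\label{chi}
1_{F^r}\le\chi_{F,r}\le1_{F^{2r}},\qquad\Lip(\chi_{F,r})\le1/r .
\end{equation}

\begin{lemma}\label{nbhd}
Under Assumption \ref{a-doub}, $\mu(F^{2r})\le D^2\mu(F^r)$ for all $F$ and $r>0$.
\end{lemma}
\begin{proof}
Take a maximal family of points $x_i\in F$ at mutual distances at least $2r$. The balls $B(x_i,r)$ are disjoint and lie in $F^r$, while the balls $B(x_i,4r)$ cover $F^{2r}$.
\end{proof}

\subsection{Tightness}\label{sec-unif}
Clearly (CLT) implies (T). So does (MDP). Indeed, if $S_n/\sqrt n$ is not tight, there is an increasing sequence $n_j\ge j^4$ with $\inf_j\PP_\mu(|S_{n_j}|\ge j\sqrt{n_j})>0$. The MDP upper bound then fails for $b_n=j\sqrt n$, $n_j\le n<n_{j+1}$.

\begin{lemma}\label{baire}
Let {\rm(T)} hold for Lipschitz functions. For every $\eps>0$ there is $C_\eps$ such that, for all Lipschitz $H$ and all $n$,
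\begin{gather}
\PP_\mu\big(|S_n(H)|>C_\eps\Lip(H)\sqrt n\big)\le\eps,\label{weak}\\
\|A_nH-\mu(H)\|_1\le C_\eps\Lip(H)n^{-1/2}+\eps\|H-\mu(H)\|.\label{weak1}
\end{gather}
\end{lemma}
\begin{proof}
The centred Lipschitz functions form a Banach space under the norm $\Lip(\cdot)$. The sets
$$
\Big\{H:\ \sup_n\PP_\mu\big(|S_n(H)|>j\sqrt n\big)\le\eps/2\Big\},\qquad j\ge1,
$$
are closed and cover this space. By Baire's theorem one of them contains a ball. Every $H$ of sufficiently small norm is a difference of two elements of that ball, and \eqref{weak} follows by homogeneity. The left side of \eqref{weak1} is at most $\EE_\mu|S_n|/n$, and $|S_n|/n\le\|H-\mu(H)\|$. Hence \eqref{weak} implies \eqref{weak1}.
\end{proof}

\subsection{Reduction to one block}
For real $H$ put $\psi_n^\lambda(x)=\log\EE_xe^{\lambda S_n}$. The Markov property gives
\begin{equation}\label{markov}
\inf\psi_k^\lambda\le\psi_{n+k}^\lambda-\psi_n^\lambda\le\sup\psi_k^\lambda .
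\end{equation}
Therefore, for any $m\ge1$ and any real $a$,
\begin{equation}\label{blocks}
\big\|\psi_n^\lambda-\lfloor n/m\rfloor a\big\|\le\frac nm\|\psi_m^\lambda-a\|+\max_{k<m}\|\psi_k^\lambda\| .
\end{equation}
Since $\EE_xe^{\lambda S_k}\,\EE_xe^{-\lambda S_k}\ge1$, the bound \eqref{subg} implies
\begin{equation}\label{psib}
\|\psi_k^\lambda\|\le C(1+\lambda^2k)\qquad\text{if }\Lip(H)\le1 .
\end{equation}

\begin{lemma}\label{reduce}
Assume \eqref{subg}. Suppose that each real $H$ with $\Lip(H)\le1$ obeys the stationary CLT with some variance $\sigma^2$, and that
\begin{equation}\label{oneblock}
\lim_{T\to\infty}\ \limsup_{\lambda\downarrow0}\ \Big\|\frac1T\,\psi^\lambda_{\lceil T/\lambda^2\rceil}-\frac{\sigma^2}2\Big\|=0 .
\end{equation}
Then the conclusion of Theorem \ref{th-main} holds.
\end{lemma}
\begin{proof}
Let $\lambda_n>0$, $\lambda_n\to0$ and $n\lambda_n^2\to\infty$. Apply \eqref{blocks} with $m=\lceil T/\lambda_n^2\rceil$ and $a=T\sigma^2/2$. The last term is at most $C(1+T)$ by \eqref{psib}, and $n/m\sim n\lambda_n^2/T$. Letting first $n$ and then $T$ tend to infinity, we get
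$$
\big\|\psi_n^{\lambda_n}/(n\lambda_n^2)-\sigma^2/2\big\|\to0 .
$$
By homogeneity this holds for every real Lipschitz function.

Now let $H$ take values in $\R^p$. By \eqref{subg} the variables $\langle t,S_n\rangle^2/n$ are uniformly integrable. So the limit $B$ exists, and the CLT variance of $\langle t,H\rangle$ is $\langle t,Bt\rangle$. Taking $\lambda_n=b_n/n$, we obtain, uniformly in $x$,
$$
\frac n{b_n^2}\log\EE_x\exp\Big(\frac{b_n}n\langle t,S_n\rangle\Big)\to\frac12\langle t,Bt\rangle,\qquad t\in\R^p .
$$
The limit is finite and differentiable, and its Legendre transform is \eqref{rate}. The G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ} completes the proof.
\end{proof}

\section{The proof of Theorem \ref{th-sub}}

The hypotheses of Theorem \ref{th-sub} are in force throughout this section.

\subsection{A weak Harnack inequality}

\begin{lemma}\label{growth}
There is $R$ with the following property. Let $h\ge0$ be a continuous function which vanishes at some point and satisfies $Ph\le h+\eta$, where $\eta>0$. Then, for every real $m>0$,
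$$
\mu\Big(\{h\le m\eta\}^{2R/\sqrt m}\Big)>\frac18 .
$$
\end{lemma}
\begin{proof}
Put $F_j=\{h\le4^j\eta\}$. We prove by induction that, for a suitable $R>\diam E$,
\begin{equation}\label{ind}
\mu\big(F_j^{R2^{-j}}\big)>1/8,\qquad j\ge0 .
\end{equation}
This gives the lemma for $4^j\le m<4^{j+1}$. For $m<1$ the neighbourhood in the lemma is all of $E$, and the same is true in \eqref{ind} for $j=0$.

Suppose that \eqref{ind} holds for $j$ and fails for $j+1$. With $r=R2^{-j-2}$ this means
$$
\mu(F_j^{4r})>1/8,\qquad\mu(F_{j+1}^{2r})\le1/8 .
$$
Let $m=4^j$ and $\chi=\chi_{F_{j+1},r}$, so that $\mu(\chi)\le1/8$. For $x\in F_j$ we have $A_mh(x)\le h(x)+m\eta\le2m\eta$. Outside $F_{j+1}$ we have $h>4m\eta$, so Markov's inequality gives
$$
A_m\chi(x)\ge A_m(x,F_{j+1})\ge1/2,\qquad x\in F_j .
$$
By Assumption \ref{a-mean}, $\Lip(A_m\chi)\le K/r$. Hence $A_m\chi\ge1/4$ on $F_j^{r/(4K)}$. By Lemma \ref{nbhd} this set has measure at least $c_0=\frac18D^{-2\lceil\log_2(16K)\rceil}$. Consequently
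$$
\|A_m\chi-\mu(\chi)\|_1\ge c_0/8 .
$$
On the other hand, $r\sqrt m=R/4$, so \eqref{weak1} with $\eps=c_0/16$ bounds this norm by $4C_\eps/R+c_0/16$. This is a contradiction if $R>64C_\eps/c_0$.
\end{proof}

\subsection{The verification of \eqref{wass}}
We first derive an inequality of Doeblin--Fortet type.

\begin{lemma}\label{df}
For every $\delta>0$ there is $C_\delta$ such that, for all Lipschitz $G$ with $\mu(G)=0$ and all $n$,
$$
\|A_nG\|\le\delta\|G\|+C_\delta\Lip(G)n^{-1/2}.
$$
\end{lemma}
\begin{proof}
Let $G\ne0$, $g=A_nG$ and $h=\max g-g$. Then $\Lip(h)\le K\Lip(G)$ and
$$
Ph-h=(G-P^nG)/n\le\eta:=2\|G\|/n .
$$
Lemma \ref{growth} with $m=\delta n/4$ shows that
$$
h\le\frac\delta2\|G\|+\frac{4RK\Lip(G)}{\sqrt{\delta n}}
$$
on a set of measure greater than $1/8$. This set contains a point at which $g\le8\|g\|_1$. Therefore
$$
\max g\le8\|g\|_1+\frac\delta2\|G\|+\frac{4RK\Lip(G)}{\sqrt{\delta n}} .
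$$
Bound $\|g\|_1$ by \eqref{weak1} with $\eps=\delta/16$, and repeat the argument for $-G$.
\end{proof}

Let $\mu(H)=0$ and $\Lip(H)\le1$. Put $u_k=\sum_{i<k}P^iH$ and $U_n=\max_{k\le n}\|u_k\|$. Averaging the identity $(I-P^k)u_N=(I-P^N)u_k$ over $0\le k<n$ gives
\begin{equation}\label{ident}
u_N=\frac1n\sum_{k<n}(I-P^N)u_k+NA_NG,\qquad G=A_nH .
\end{equation}
Here $\|G\|\le U_n/n$ and $\Lip(G)\le K$. For $N\le16n$, Lemma \ref{df} with $\delta=1/16$ yields $N\|A_NG\|\le U_n+C\sqrt n$. Thus
$$
U_{16n}\le3U_n+C\sqrt n .
$$
Since $3<\sqrt{16}$ and $U_1\le\diam E$, iteration along the powers of $16$ gives $U_n\le C\sqrt n$. This is \eqref{wass}.

Applying \eqref{wass} to the functions in \eqref{chi}, we get a constant $C_0$ such that
\begin{equation}\label{occ}
A_n(x,F^r)\le\mu(F^{2r})+\frac{C_0}{r\sqrt n},\qquad
A_n(x,F^{2r})\ge\mu(F^r)-\frac{C_0}{r\sqrt n}
\end{equation}
for all $x$, $F$, $r$ and $n$.

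\subsection{The verification of \eqref{subg}}
Let $H$ be as above. Put $a_k(x)=\EE_x|S_k|$ and $M_n=\max_{k\le n}\|a_k\|$. Assumption \ref{a-mean} gives $\Lip(a_N)\le KN$. The identity
\begin{equation}\label{shift}
S_N\circ\vartheta_k-S_N=S_k\circ\vartheta_N-S_k
\end{equation}
gives $\|P^ka_N-a_N\|\le2M_n$ for $k<n$. Hence, for $N\le16n$, by \eqref{wass},
$$
a_N\le2M_n+A_na_N\le2M_n+\EE_\mu|S_N|+C\sqrt n .
$$
By Lemma \ref{jn} in the Appendix, $\EE_\mu S_N^2\le CM_N^2$ with an absolute constant. So \eqref{weak} and the Cauchy--Schwarz inequality give, for a small fixed $\eps$,
$$
\EE_\mu|S_N|\le C_\eps\sqrt N+(\eps\EE_\mu S_N^2)^{1/2}\le C\sqrt n+\tfrac13M_{16n}.
$$
It follows that $M_{16n}\le3M_n+C\sqrt n$, and, as before,
\begin{equation}\label{M}
M_n\le C_1\sqrt n .
\end{equation}

If $0<\lambda\le1/(10C_1)$, cut the time axis into blocks of length $\ell=\lfloor(10C_1\lambda)^{-2}\rfloor$. Then $10\lambda M_\ell\le1$, and Lemma \ref{jn} with the Markov property gives
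$$
\EE_xe^{\lambda S_n^*}\le10^{1+n/\ell}\le10e^{C\lambda^2n}.
$$
If $\lambda>1/(10C_1)$, then $\lambda S_n^*\le\lambda nM_1\le10C_1^2\lambda^2n$. This proves \eqref{subg}. \qed

\section{The proof of Theorem \ref{th-main}}

Since (CLT) implies (T), Theorem \ref{th-sub} applies. Fix a real $H$ with $\Lip(H)\le1$.

\subsection{A Harnack inequality for the Laplace transform}

\begin{lemma}\label{harnack}
For every $\eps>0$ there is $C_\eps$ such that, for all $0<\lambda\le1$ and $m\ge1$,
$$
\max\psi_m^\lambda-\min\psi_m^\lambda\le\eps\lambda^2m+C_\eps .
$$
\end{lemma}
\begin{proof}
Let $Z=\exp(\psi_m^\lambda-\max\psi_m^\lambda)$. Under Assumption \ref{a-path}, the sums $S_m$ along the coupled trajectories differ by at most $Km\rho(x,y)$. Hence
\begin{equation}\label{lipZ}
\Lip(\log Z)\le K\lambda m .
\end{equation}

For each $L$ there is $\Gamma_L\ge1$, independent of $\lambda$ and $m$, such that for all $x$, all integers $\ell\le L\lambda^{-2}$ and all stopping times $\tau\le\ell$,
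\begin{equation}\label{stop}
\EE_xe^{2\lambda S_\ell^*}\le\Gamma_L,\qquad
\Gamma_L^{-1}Z(x)\le\EE_x\big[e^{\lambda S_\tau}Z(X_\tau)\big]\le\Gamma_LZ(x).
\end{equation}
The first bound is \eqref{subg}. For the second, the strong Markov property gives
$$
\exp\psi^\lambda_{m+\ell}(x)=\EE_x\exp\big(\lambda S_\tau+\psi^\lambda_{m+\ell-\tau}(X_\tau)\big),
$$
and $\|\psi^\lambda_{m+k}-\psi^\lambda_m\|\le C(1+L)$ for $0\le k\le\ell$, by \eqref{markov} and \eqref{psib}.

\emph{Step 1: the set where $Z$ is large has a large neighbourhood.} Put $\Gamma=\Gamma_2$ and $F=\{Z\ge1/(2\Gamma^2)\}$, and let $Z(x_0)=1$. Take $\ell=\lceil\lambda^{-2}\rceil$, and let $\tau$ be the minimum of $\ell$ and the exit time from $F$. By \eqref{stop} and the Cauchy--Schwarz inequality,
$$
\frac1\Gamma\le\EE_{x_0}\big[e^{\lambda S_\tau}Z(X_\tau)\big]\le\frac1{2\Gamma}+\big(\Gamma\,\PP_{x_0}(\tau=\ell)\big)^{1/2}.
$$
So $A_\ell(x_0,F)\ge\PP_{x_0}(\tau=\ell)\ge2c_1$, where $c_1=1/(8\Gamma^3)$. The first inequality in \eqref{occ}, with $r=C_0\lambda/c_1$, now gives
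$$
\mu\big(F^{2C_0\lambda/c_1}\big)\ge c_1 .
$$

\emph{Step 2: every trajectory has a chance to come close to $F$.} Let $r=\eps\lambda/(2K)$. By Step 1 and Lemma \ref{nbhd}, $\mu(F^r)\ge2c_2$, where $c_2>0$ depends on $\eps$ but not on $\lambda$ or $m$. Take $\ell=\lceil C_0^2/(c_2r)^2\rceil$. Then $\ell\le L\lambda^{-2}$ with $L=L(\eps)$, and the second inequality in \eqref{occ} gives $A_\ell(x,F^{2r})\ge c_2$ for every $x$.

Now let $\tau$ be the minimum of $\ell$ and the hitting time of $F^{2r}$. Then $\PP_x(\tau<\ell)\ge c_2$, and by the Cauchy--Schwarz inequality
$$
\EE_x\big[e^{\lambda S_\tau};\tau<\ell\big]\ge\frac{c_2^2}{\EE_xe^{-\lambda S_\tau}}\ge\frac{c_2^2}{\Gamma_L}.
$$
By \eqref{lipZ}, $Z\ge e^{-\eps\lambda^2m}/(2\Gamma^2)$ on $F^{2r}$. Using \eqref{stop} once more, we find that for all $x$
$$
Z(x)\ge\frac{c_2^2}{2\Gamma^2\Gamma_L^2}\,e^{-\eps\lambda^2m},
$$
which is the assertion.
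\end{proof}

\subsection{The verification of \eqref{oneblock}}
Fix $T$ and let $m=\lceil T/\lambda^2\rceil$. As $\lambda\downarrow0$, the law of $\lambda S_m$ under $\PP_\mu$ tends to $N(0,T\sigma^2)$. The variables $e^{\lambda S_m}$ are uniformly integrable by \eqref{subg}, so
$$
\log\EE_\mu e^{\lambda S_m}\to T\sigma^2/2 .
$$
The left side lies between the minimum and the maximum of $\psi_m^\lambda$. By Lemma \ref{harnack},
$$
\limsup_{\lambda\downarrow0}\big\|\psi_m^\lambda/T-\sigma^2/2\big\|\le\eps+C_\eps/T .
$$
Since $\eps$ is arbitrary, \eqref{oneblock} holds, and Lemma \ref{reduce} applies. \qed

\section{The proof of Theorem \ref{th-equiv}}

By Section \ref{sec-unif}, it is enough to derive the last assertion of the theorem from (T). Assumptions \ref{a-doub} and \ref{a-mean} are preserved when $\rho$ is replaced by $\rho^\beta$, $0<\beta\le1$, the latter by Jensen's inequality. The class of all H\"older functions does not change. So in case (a), too, we need only consider Lipschitz $H$. Theorem \ref{th-sub} applies, and \eqref{wass} shows that the stationary chain is ergodic. Fix a real $H$ with $\mu(H)=0$ and $\Lip(H)\le1$.

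\subsection{The conditional CLT}
We use two published results. For a stationary ergodic chain and a centred $H\in L^2(\mu)$, there is a square integrable martingale $\sum_{i\le n}\zeta(X_{i-1},X_i)$ which differs from $S_n$ by $o(\sqrt n)$ in $L^2(\PP_\mu)$, provided that either
\begin{itemize}
\item[--] $\sum_nn^{-3/2}\|u_n\|_{L^2(\mu)}<\infty$ (Maxwell and Woodroofe \cite{MW}), or
\item[--] the chain is reversible and $\sup_n\EE_\mu S_n^2/n<\infty$ (Kipnis and Varadhan \cite{KV}).
\end{itemize}
By the ergodic theorem, such a martingale satisfies the martingale CLT under $\PP_x$ for $\mu$-almost all $x$. Hence, with $\sigma^2=\EE_\mu\zeta^2$ and any fixed $t\ne0$,
\begin{equation}\label{cond}
\Delta_n(x):=\big|\EE_xe^{itS_n/\sqrt n}-e^{-t^2\sigma^2/2}\big|\to0\quad\text{in }L^1(\mu).
\end{equation}

In case (b) the second condition holds by \eqref{subg}. In case (a) we check the first. Lemma \ref{df} is valid for the metric $\rho^{1/2}$, and in that metric the Lipschitz constant of $G$ is at most $(2\|G\|\Lip(G))^{1/2}$. Taking $\delta=1/32$, we get
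$$
\|A_NG\|\le\frac{\|G\|}{32}+C\Big(\frac{\|G\|\Lip(G)}N\Big)^{1/2}\le\frac{\|G\|}{16}+\frac{C'\Lip(G)}N .
$$
Substitution in \eqref{ident} gives $U_{16n}\le3U_n+C$. Since $3<16^{2/5}$, we have $U_n=O(n^{2/5})$, and the series converges. Thus \eqref{cond} holds in both cases.

\subsection{Uniformity in the initial point}
We show that $\|\Delta_n\|\to0$. Fix $\eps>0$, and put $F_n=\{\Delta_n\ge\eps\}$ and $\ell=\lceil\eps^2n\rceil$. Only those $n$ with $F_n\ne\emptyset$ need attention.

By Assumption \ref{a-mean}, $\Lip(\Delta_n)\le K|t|\sqrt n$. So $\Delta_n\ge\eps/2$ on the neighbourhood of $F_n$ of radius $\eps/(2K|t|\sqrt n)$. The measure of this neighbourhood tends to zero by \eqref{cond}. By Lemma \ref{nbhd}, $\mu(F_n^{2L/\sqrt n})\to0$ for every fixed $L$. Now \eqref{occ} gives
$$
\limsup_n\,\sup_xA_\ell(x,F_n)\le C_0/(L\eps).
$$
As $L$ is arbitrary and $\Delta_n\le2$, we obtain $\limsup_n\|A_\ell\Delta_n\|\le\eps$. By \eqref{shift},
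$$
\Delta_n\le A_\ell\Delta_n+2|t|M_\ell/\sqrt n .
$$
Together with \eqref{M}, this gives $\limsup_n\|\Delta_n\|\le(1+2C_1|t|)\eps$, as required.

So $S_n/\sqrt n$ converges in law to $N(0,\sigma^2)$ under any sequence of initial distributions. The vector CLT follows by the Cram\'er--Wold device. By \eqref{subg} the Laplace transforms converge as well, uniformly in the initial point. Hence the upper limit in \eqref{oneblock} vanishes for every $T$, and Lemma \ref{reduce} gives the MDP. \qed

\section{The proof of Theorem \ref{th-torus}}

Assumptions \ref{a-doub} and \ref{a-path} hold, with $K=1$.

\subsection{Sufficiency of \eqref{dioph}}
The characters are eigenfunctions of $P$. Therefore
\begin{equation}\label{var}
\frac{\EE_\mu S_n^2}n=\sum_{k\ne0}|\widehat H(k)|^2\Phi_n(\varphi(k)),\qquad
\Phi_n(z)=\frac2n\,\mathrm{Re}\sum_{l=1}^n\sum_{j=0}^{l-1}z^j-1 .
\end{equation}
For $|z|\le1$, $z\ne1$, we have
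\begin{equation}\label{Phi}
0\le\Phi_n(z)\le\min\Big\{n,\frac4{|1-z|}\Big\},\qquad
\Big|\Phi_n(z)-\frac{1-|z|^2}{|1-z|^2}\Big|\le\frac4{n|1-z|^2}.
\end{equation}
Under \eqref{dioph} it follows that $\EE_\mu S_n^2\le Cn\int|\nabla H|^2d\mu$, and that $\EE_\mu S_n^2/n$ tends to \eqref{sigma}. The chain is ergodic because $\varphi(k)\ne1$ for $k\ne0$.

For a centred trigonometric polynomial the Poisson equation has a bounded solution, so the martingale CLT applies. For a Lipschitz $H$ we have $\nabla H\in L^2$, and the variance bound allows us to pass to the limit from the Fourier sums of $H$. This proves (CLT), and Theorem \ref{th-main} gives the MDP.

\subsection{Necessity of \eqref{dioph}}
Assume (T). Applied to the real and imaginary parts of a character, \eqref{wass} gives
$$
1-\frac n2|1-\varphi(k)|\le\Big|\frac1n\sum_{j<n}\varphi(k)^j\Big|\le\frac{C|k|}{\sqrt n}.
$$
With $n=\lceil4C^2|k|^2\rceil$ we get $n|1-\varphi(k)|\ge1$, which proves \eqref{dioph}.

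\subsection{Symmetric steps}
Suppose that \eqref{dioph} fails and that no Lipschitz $H$ satisfies \eqref{fail}. Then the closed sets
$$
\big\{H:\ \PP_\mu(|S_n(H)|>n^\alpha)\le j\exp(-n^{2\alpha-1}/j)\ \text{ for all }n\big\},\qquad j\ge1,
$$
cover the space of centred Lipschitz functions. As in Lemma \ref{baire}, there is $C$ such that
\begin{equation}\label{contra}
\PP_\mu(|S_n(H)|>Cn^\alpha)\le C\exp(-n^{2\alpha-1}/C)
\end{equation}
for all $n$ and all $H$ with $\Lip(H)\le2\pi$.

For $k\ne0$ let $e(x)=\cos2\pi\langle k,x\rangle$, $H=e/|k|$, $g=(e-\frac12)_+$ and $F=\{g>0\}$. The number $c=\mu(g^2)>0$ does not depend on $k$. The operator $Q=1_FP1_F$ is self-adjoint on $L^2(\mu)$, and
$$
c-\langle g,Qg\rangle=\tfrac12\EE_\mu\big(g(X_1)-g(X_0)\big)^2\le\tfrac12\EE_\mu\big(e(X_1)-e(X_0)\big)^2=\tfrac12(1-\varphi(k)).
$$
If $1-\varphi(k)<2c$ and $n$ is even, Jensen's inequality for the spectral measure gives
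$$
\PP_\mu(X_0,\dots,X_n\in F)\ge\langle g,Q^ng\rangle\ge c\Big(1-\frac{1-\varphi(k)}{2c}\Big)^n .
$$
Let $n$ be the least even integer with $n^{1-\alpha}>2C|k|$. On the event above, $S_n(H)\ge n/(2|k|)>Cn^\alpha$.

There is a sequence of $k$ with $|k|\to\infty$ and $|k|^2(1-\varphi(k))\to0$; if $\varphi(k)=1$ for some $k\ne0$, take its multiples. Along this sequence $n(1-\varphi(k))=o(n^{2\alpha-1})$, which contradicts \eqref{contra}. \qed

\begin{remark}\label{rem-gold}
Let $\xi_1=\pm\gamma$, where $\gamma$ is the golden mean, and let $q_j$ be the Fibonacci numbers. By Banach's theorem on lacunary Fourier coefficients (see \cite{Zy}), any square summable sequence can be prescribed as the coefficients of a continuous function at the frequencies $q_j$. So there is $H\in C^1$ with $|\widehat H(q_j)|=1/(jq_j)$ for large $j$. Since $1-\varphi(q_j)=O(q_j^{-2})$, we get $\|u_n\|\ge c\sqrt n/j$ for $q_j^2\le n\le2q_j^2$. The series in \eqref{dmpu} diverges, yet $H$ obeys the MDP.
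\end{remark}

\section{Exotic example}\label{sec-exotic}

Consider the chain from Section 6 of \cite{DJL}, scaled so that the drift equals $\frac12$:
$$
X_n=X_{n-1}-\tfrac12\sign(X_{n-1})+\xi_n .
$$
Let $\xi_n=\pm\theta$ with equal probabilities, where $0<\theta<\frac12$. The result of \cite{DJL} applies: for $H=\sign$, the family $S_n/n^\alpha$ satisfies the large deviation principle with the usual speed $n^{2\alpha-1}$.

Let $\mu$ be the law of $Y+\xi_1$, where $Y$ is uniform on $(-\frac12,\frac12)$ and independent of $\xi_1$. Step 1 below shows that $\mu$ is invariant. Put $\gamma=\frac12+\theta$ and
$$
J=\EE H(\tfrac12+\xi_1)-\EE H(-\tfrac12+\xi_1),\qquad
\Sigma(N)=\frac1{2\pi^4}\sum_{1\le k\le N}\frac1{k^2|k\gamma|_\T^2}.
$$
For $H(x)=x$ we have $J=1$.

\begin{theorem}\label{th-exotic}
Let $\gamma$ be badly approximable, $X_0=x\notin\frac12\Z+\theta\Z$, and let $H:\R\to\R$ be Lipschitz with $J\ne0$. Then $\Sigma(N)\asymp\log N$, and:
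\begin{itemize}
\item[(i)] $S_n\big/\sqrt{n\Sigma(n^{1/2})}$ converges in law to $N(0,J^2)$;
\item[(ii)] for each $\alpha\in(\frac12,1)$, the family $S_n/n^\alpha$ satisfies the large deviation principle with speed $n^{2\alpha-1}/\Sigma(n^{1-\alpha})$ and rate function $y^2/(2J^2)$.
\end{itemize}
\end{theorem}

If $\gamma$ is a quadratic irrational, then $\Sigma(N)\sim\kappa\log N$ for some $\kappa>0$ (Beck \cite[Chapter 3]{Be}). The variance in (i) is then $\frac12\kappa J^2n\log n$, whereas for $y>0$
$$
\log\PP_x(S_n\ge yn^\alpha)\sim-\frac{(yn^\alpha)^2}{2(1-\alpha)\kappa J^2n\log n}.
$$
So the effective variance at the scale $n^\alpha$ is $2(1-\alpha)$ times the variance in the CLT.

\begin{proof}
\emph{Step 1: reduction to the circle.} The chain never visits $0$. Outside $(-1,1)$, each step reduces $|X_n|$ by at least $\frac12-\theta$. All estimates below are uniform in the initial point, so after discarding a bounded number of steps we may assume $|x|<1$.

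Put $Y_n=X_n-\frac12\sign(X_n)$. By induction, $|Y_n|<\frac12$ and $X_{n+1}=Y_n+\xi_{n+1}\in(-1,1)$. Moreover $Y_{n+1}\equiv Y_n\pm\gamma\pmod 1$. Thus $Y_n$ is the symmetric walk on $\T$, identified with $[-\frac12,\frac12)$.

Write $\EE H(y+\xi_1)-\mu(H)=Jy+g(y)$. Then $g$ is a centred Lipschitz function on $\T$, and
$$
S_n=JV_n+\sum_{i<n}g(Y_i)+\mathcal M_n+O(1),\qquad V_n=\sum_{i<n}Y_i ,
$$
where $\mathcal M_n$ is a martingale with bounded increments. By Theorems \ref{th-torus} and \ref{th-sub} and Azuma's inequality,
$$
\PP_x(|S_n-JV_n|>s)\le Ce^{-cs^2/n},\qquad s>0 .
$$
We shall see that $\Sigma(N)\to\infty$, so this difference is negligible in both (i) and (ii). It remains to treat $V_n$. From now on, $A_n$ and $\EE_y$ refer to the walk $Y$.

\emph{Step 2: Diophantine sums.} When $k$ runs over $N+1$ consecutive integers, the points $k\gamma\in\T$ are $c/N$-separated. Hence
\begin{equation}\label{sep}
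\sum_{1\le k\le N}|k\gamma|_\T^{-2}\le CN^2,\qquad\sum_{1\le k\le N}|k\gamma|_\T^{-4}\le CN^4 .
\end{equation}
In particular $\Sigma(2N)-\Sigma(N)\le C$. The denominators $q$ of the convergents of $\gamma$ satisfy $q|q\gamma|_\T<1$ and grow at most geometrically. So $\Sigma(N)\asymp\log N$.

Let $N=\lfloor\sqrt n\rfloor$. The $k$-th Fourier coefficient of $A_n(y,\cdot)$ is $O(n^{-1}|k\gamma|_\T^{-2})$. The Erd\H os--Tur\'an inequality, with \eqref{sep} applied on dyadic blocks, gives for every arc $I$
\begin{equation}\label{disc}
\big|A_n(y,I)-|I|\big|\le\frac CN+\frac Cn\sum_{k\le N}\frac1{k|k\gamma|_\T^2}\le\frac C{\sqrt n}
\end{equation}
(compare Su \cite{Su}). So the quantile coupling of $A_n(y,\cdot)$ with the uniform law on $[-\frac12,\frac12)$ moves no point by more than $Cn^{-1/2}$. In particular,
\begin{equation}\label{meanV}
|\EE_yV_n|\le C\sqrt n .
\end{equation}

Let $v_n$ be the stationary variance of $V_n$. By \eqref{var},
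$$
\frac{v_n}n=\frac1{2\pi^2}\sum_{k\ge1}\frac{\Phi_n(\cos2\pi k\gamma)}{k^2}.
$$
By \eqref{Phi} and separation, the sum of the numerators over any $N$ consecutive $k$ is $O(n)$. So the terms with $k>N$ contribute $O(1)$. For $k\le N$, \eqref{Phi} and \eqref{sep} allow us to replace the numerator by $\cot^2(\pi k\gamma)=\pi^{-2}|k\gamma|_\T^{-2}+O(1)$, with total error $O(1)$. Thus
\begin{equation}\label{vn}
v_n=n\big(\Sigma(\sqrt n)+O(1)\big).
\end{equation}

\emph{Step 3: second moments from an arbitrary point.} Put $w_n(y)=(\EE_yV_n^2)^{1/2}$ and $W_\ell=\max_{k\le\ell}\|w_k\|$. Run two walks with the same steps from points $y,y'$ at distance $\delta$ on $\T$. Their sums differ by at most $n\delta+\nu$, where $\nu$ counts the visits of the first walk, before time $n$, to the closed arc of radius $\delta$ around $\frac12$. By \eqref{disc}, the mean of $\nu$ is at most $b=2n\delta+C\sqrt n$ from any initial point. The Markov property then gives $\EE_y\nu^2\le2b^2$. Hence
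$$
|w_n(y)-w_n(y')|\le C(n\delta+\sqrt n).
$$
By the quantile coupling, $(A_\ell w_n^2)^{1/2}$ differs from $\sqrt{v_n}$ by at most $C(n\ell^{-1/2}+\sqrt n)$. By \eqref{shift} and Minkowski's inequality, it differs from $w_n$ by at most $2W_\ell$. So, for all $n$ and $\ell$,
$$
\|w_n-\sqrt{v_n}\|\le2W_\ell+C(n\ell^{-1/2}+\sqrt n).
$$
Taking $n\le16\ell$ gives $W_{16\ell}\le2W_\ell+C\sqrt{\ell\log2\ell}$, whence $W_\ell\le C\sqrt{\ell\log2\ell}$. Taking next $\ell=\lceil n/\sqrt{\log n}\rceil$ gives $\|w_n-\sqrt{v_n}\|=o(\sqrt{v_n})$.

By Lemma \ref{jn}, $\max_{k\le m}|V_k|/\sqrt{v_m}$ has an exponential moment bounded uniformly in $y$ and in large $m$. Together with \eqref{meanV}, this shows that for small complex $z$, as $m\to\infty$,
\begin{equation}\label{expan}
\EE_y\exp\big(zV_m/\sqrt{v_m}\big)=1+z^2/2+O(|z|^3)+o(1),
\end{equation}
uniformly in $y$ and $z$.

\emph{Step 4: the two limit theorems.} Fix $t\ne0$ and a large integer $j$, and let $m=\lfloor n/j\rfloor$. Then $v_m/v_n\to1/j$. Conditioning successively on $j$ blocks of length $m$ and using \eqref{expan}, we get
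$$
\EE_y\exp\big(itV_n/\sqrt{v_n}\big)=\big(1-t^2/(2j)\big)^j+O(j^{-1/2})+o(1).
$$
Letting $n$ and then $j$ tend to infinity proves (i).

For (ii), put $\Sigma_n=\Sigma(n^{1-\alpha})$, $s_n=n^{2\alpha-1}/\Sigma_n$ and $\lambda_n=ts_n/n^\alpha$. Fix a small $z>0$ and let $m=\lceil z^2/(\lambda_n^2\Sigma_n)\rceil$. Then $\sqrt m\asymp n^{1-\alpha}\sqrt{\log n}$, so $\Sigma(\sqrt m)=\Sigma_n+O(\log\log n)$. By \eqref{vn},
$$
\lambda_n^2v_m\to z^2,\qquad n/m\sim t^2s_n/z^2 .
$$
Apply \eqref{blocks} to $V_n$ with $a=z^2/2$. Its last term is bounded, by Step 3. With \eqref{expan} we obtain
$$
\frac1{s_n}\log\EE_ye^{\lambda_nV_n}=t^2\Big(\frac12+O(z)\Big)+o(1).
$$
Since $z$ can be taken arbitrarily small, the limit is $t^2/2$. The G\"artner--Ellis theorem gives (ii).
\end{proof}

\section{Two counterexamples}\label{sec-counter}

Both chains below are reversible and ergodic, and all H\"older functions obey the stationary CLT. For each of them the MDP fails for a Lipschitz function at every scale $n^\alpha$.

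\subsection{Without doubling}
Let $E=\{0,1\}^{\mathbb N}$, with $\rho(x,y)=2^{-j}$ where $j$ is the first index at which $x$ and $y$ differ. Let $p_j=2^{-j^2}$, $j\ge1$. At each step, select coordinate $j$ with probability $p_j$ and replace it by an independent Bernoulli$(p_j)$ variable; with the remaining probability do nothing. Assumption \ref{a-path} holds with $K=1$, and $\mu$ is the product of these Bernoulli laws.

The products of normalized centred coordinates over finite sets $I$ form an orthonormal eigenbasis, with eigenvalues $1-\sum_{j\in I}p_j$. If $H$ is $\beta$-H\"older, then $\sum_{I\ni j}\widehat H(I)^2\le Cp_j4^{-\beta j}$, since the left side is the mean conditional variance of $H$ given all coordinates but the $j$-th. So, by \eqref{Phi},
$$
\frac{\EE_\mu S_n^2}n\le4\sum_j\frac1{p_j}\sum_{I\ni j}\widehat H(I)^2\le C,
$$
and the CLT holds by \cite{KV}.

Take $H(x)=\sum_j2^{-j}x_j$ and $n=1/p_j$. With probability at least $1/(4n)$, coordinate $j$ starts at $1$ and is not selected during $n$ steps. Given this event, the other coordinates form a stationary chain of the same kind with larger selection probabilities, so their contribution to $S_n$ has variance $O(n)$. Hence, with probability at least $1/(8n)$,
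$$
S_n\ge2^{-j-1}n-C\sqrt n=n^{1-o(1)}.
$$

\subsection{Without nonexpansion}
Let $E=[0,1]$ and let $\mu$ be the Lebesgue measure. From $x$, the chain jumps with probability $\sqrt x$ to a point with density $\frac32\sqrt y$; otherwise it stays at $x$. The Dirichlet form is $\mathcal E(g)=\min_a\int(g(x)-a)^2\sqrt x\,dx$. For bounded centred $H$, the Cauchy--Schwarz inequality gives $\mu(Hg)^2\le2\|H\|^2\mathcal E(g)$. This is an equivalent form of the condition of \cite{KV}, so the CLT holds.

However, with probability at least $1/(4n^2)$ the chain starts in $[0,n^{-2}]$ and does not move for $n$ steps. For $H(x)=x$ and $n\ge2$, this event forces $|S_n|\ge n/4$.

\appendix
\section{Exponential integrability of additive functionals}

The following is the standard Markov chain form of the John--Nirenberg inequality.

\begin{lemma}\label{jn}
Let $(X_k)$ be any homogeneous Markov chain, $G$ a bounded measurable real function, and $S_k=\sum_{i<k}G(X_i)$. Let $M>0$, and suppose that $\EE_x|S_k|\le M$ for all $x$ and all $1\le k\le n$. Then
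$$
\sup_x\EE_x\exp\big(S_n^*/(10M)\big)\le10 .
$$
\end{lemma}
\begin{proof}
The case $k=1$ gives $|G|\le M$. Let $\tau$ be the first $k$ with $|S_k|>4M$, so that $|S_\tau|\le5M$. By the strong Markov property, $S_{\tau\wedge n}$ differs from $\EE_x(S_n\mid\mathcal F_{\tau\wedge n})$ by at most $M$. Thus $\EE_x|S_{\tau\wedge n}|\le2M$, and $\PP_x(\tau\le n)\le1/2$.

If $S_n^*>5(j+1)M$, then $\tau\le n$ and $S_n^*\circ\vartheta_\tau>5jM$. By induction, $\PP_x(S_n^*>5jM)\le2^{-j}$ for all $x$ and $j\ge0$. So the expectation is at most $\sum_{j\ge0}2^{-j}e^{(j+1)/2}<10$.
\end{proof}

\end{document}
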